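# Sharp Limits on Compressing Probability Measures under Generalized Sobolev Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Sobolev transport (GST), introduced by Le, Nguyen and Fukumizu (2024), compares probability measures on a rooted graph through an Orlicz norm. It is cheapest on measures with few atoms, and its root is a hyperparameter. We study how accurately a measure can be replaced by $N$ equally weighted atoms when the replacement must serve $k$ roots. For $k\le2$ the optimal error has order $1/N$. We construct examples showing that this rate fails from three roots on. For $3\le k\le N$ and every $N$-function growing at most like $\exp(Ct^2)$, the optimal worst-case error has order $\sqrt{k\log(2N/k)}/N$. The growth condition is necessary. For fixed $k\ge3$ and an arbitrary $N$-function, the error has the order of $1/N$ times the Orlicz norm of a simple random walk with $\log N$ steps. The same construction shows that the worst-case $L^p$ discrepancy of $k$ permutations of $n$ points has order $\sqrt{k\log(2n/k)}$, for all $3\le k\le n$ and each $1\le p<\infty$.

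## 1. Introduction

Optimal transport (OT) turns a metric on points into a distance between measures. Its computational cost has led to variants that exploit a tree (Le et al., 2019) or a graph (Le et al., 2022). Le et al. (2024) gave the graph variant an Orlicz geometry, as a fast alternative to the Orlicz-Wasserstein distance. Their GST is evaluated by minimizing a function of one variable, and it grows with the chosen $N$-function $\Phi$.

Only the edges between the root and the two supports enter this evaluation (Le et al., 2024, Remark 3.7). A natural way to speed it up further is therefore to replace each input by a small point set. This set should work for several roots, since the root is not known in advance: Le et al. (2024) select it from ten candidates. We ask how small the resulting error can be, and how fast $\Phi$ may grow before the error gets worse. Rates for independent samples are known for the related sliced Orlicz-Wasserstein distance (Tran and Nguyen, 2026). We know of no earlier bounds for optimally chosen points under GST.

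The closest earlier work concerns the discrepancy of $k$ permutations of $n$ points; see Bansal and Nikolov (2026, §2.3) for a recent account. One seeks signs for the points that make all prefix sums small. The maximal prefix sum can be kept to $O(\sqrt k\log n)$ (Spencer et al., 2001). Newman et al. (2012) disproved a conjecture of Beck by showing that three permutations can force $\Omega(\log n)$. For general $k$, the best lower bound we know of is the additive $\Omega(\sqrt k+\log n)$.

GST averages over edges, so a lower bound on the maximum is not enough for us. Franks (2021) proved an $\Omega(\sqrt{\log n})$ bound on the root mean square for six permutations. For fixed $k$, a matching upper bound follows from Larsen (2019). These results do not cover $L^1$ or general Orlicz norms, and they leave open whether the effects of $k$ and $n$ add or multiply.

**Contribution.** We prove three groups of results.

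- We construct graphs on which every compression has error $\Omega(\sqrt{k\log(2N/k)}/N)$, and we prove a matching upper bound. This covers all three functions $\Phi$ in the experiments of Le et al. (2024).
- For fixed $k$, we find the optimal rate for every $N$-function. Growth like $\exp(Ct^2)$ is exactly how far GST can be strengthened without worsening the rate. We also find the optimal rate when the atoms may have unequal weights.
- We determine the worst-case $L^p$ discrepancy of $k$ permutations in both $k$ and $n$: the two effects multiply. This also improves the above lower bound on the maximum when $\log n\ll k\ll n$.

**Organization.** §2 fixes notation and §3 states the main bounds. §4 treats unequal weights, permutations and the length measure. §5 lists the rates for common $N$-functions, and §6 says what remains open. Appendix A contains the proofs, and Appendix B states the published tools they use.

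## 2. Preliminaries

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. Subscripts show any further dependence of the constants. For a function $u$ on a finite set, $u(S)$ denotes $\sum_{x\in S}u(x)$.

### 2.1. Orlicz norms

**Convex functions.** Throughout, $\Phi:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, with $\Phi(0)=0$. This includes all $N$-functions and the limit case $\Phi_0(t)=t$. The Luxemburg norm is
$$\|f\|_\Phi=\inf\Big\{\lambda>0:\int\Phi(|f|/\lambda)\le1\Big\}.$$

**Random walk.** Let $S_L$ be a sum of $L$ independent uniform signs, and put
$$R_\Phi(L)=\|S_L\|_\Phi .$$
This function is nondecreasing and subadditive. Changing $L$ by a constant factor therefore changes it by at most a constant factor. Also $R_\Phi(1)=1/\Phi^{-1}(1)$. On a probability space,
$$R_\Phi(1)\,\mathbb E|f|\le\|f\|_\Phi\le R_\Phi(1)\max|f|. \tag{1}$$
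The first inequality is Jensen's. The second holds whenever the total mass is at most $1$.

### 2.2. Generalized Sobolev transport (GST)

**Graph.** Let $\mathbb G=(V,E)$ be a finite connected graph with positive edge lengths. A *root* is a node $z$ with a unique shortest path to every node. These paths form a tree $T_z$. For $e\in T_z$, let $\gamma_e^z$ be the set of nodes whose path from $z$ uses $e$. Each such set is an interval in a depth-first order of $T_z$.

**Distance.** GST also depends on a nonnegative measure $\omega$ on $\mathbb G$, for instance the length measure. We take $\omega$ without atoms and write $\omega_e=\omega(e)$. For probability measures $\mu,\nu$ on $V$, put $h_z(e)=\mu(\gamma^z_e)-\nu(\gamma^z_e)$. Theorem 3.3 of Le et al. (2024) and the proof of their Corollary 3.4 give
$$\mathcal{GS}^z_\Phi(\mu,\nu)=\inf_{\kappa>0}\frac1\kappa\Big[1+\sum_{e\in T_z}\omega_e\,\Phi(\kappa|h_z(e)|)\Big].$$
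With the norm taken on $(T_z,\omega)$, we have the standard comparison
$$\|h_z\|_\Phi\le\mathcal{GS}^z_\Phi(\mu,\nu)\le2\|h_z\|_\Phi. \tag{2}$$
The left inequality follows from $\Phi(t/s)\le\Phi(t)/s$ for $s\ge1$. For the right one, take $\kappa=1/\|h_z\|_\Phi$.

## 3. Compression with Several Roots

**Definition 3.1 (Compression error).** A *$k$-root instance* consists of a graph, roots $z_1,\dots,z_k$, a measure $\omega$ with $\omega(T_{z_i})\le1$ for all $i$, and a probability measure $\mu$ on $V$. Define
$$\mathcal E_\Phi(k,N)=\sup_{\text{instances}}\ \min_{x_1,\dots,x_N\in V}\ \max_{i\le k}\ \mathcal{GS}^{z_i}_\Phi\Big(\mu,\frac1N\sum_{t=1}^N\delta_{x_t}\Big).$$

Points may be repeated, and the size of the graph is unrestricted. By the triangle inequality, $\mathcal{GS}^z_\Phi(\mu,\nu)$ is exactly the largest change in a GST value caused by replacing $\mu$ with $\nu$.

**One or two roots.** Here classical two-way rounding applies (see Knuth, 1995).

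**Proposition 3.2 (Baseline).** For $k\in\{1,2\}$, we have $\mathcal E_\Phi(k,N)\asymp R_\Phi(1)/N$.

See Appendix A.1 for the proof.

**Three or more roots.** In the rest of this section, $3\le k\le N$ and $L=\lceil\log_2(2N/k)\rceil$.

**Theorem 3.3 (Lower bound).** For every $\Phi$, there is a $k$-root instance, with $\mu$ uniform on $2N$ nodes, such that every $\nu=\frac1N\sum_{t=1}^N\delta_{x_t}$ on $V$ satisfies
$$\frac1k\sum_{i=1}^k\mathcal{GS}^{z_i}_\Phi(\mu,\nu)\gtrsim\frac{\sqrt{kL}\,R_\Phi(1)+R_\Phi(L)}{N}.$$

See Appendix A.2 for the proof.

**Theorem 3.4 (Upper bound).** For every $\Phi$ and every $k$-root instance, there is a measure $\nu=\frac1N\sum_{t=1}^N\delta_{x_t}$ on the support of $\mu$ with
$$\max_{i\le k}\mathcal{GS}^{z_i}_\Phi(\mu,\nu)\lesssim\frac{\sqrt k\,R_\Phi(L)}{N}.$$

See Appendix A.3 for the proof.

The lower bound concerns the average over roots and the upper bound concerns the maximum, so the next rates hold for both. Call $\Phi$ *sub-Gaussian* if $\Phi(t)\le K\exp(Kt^2)$ for some $K$ and all $t$.

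**Corollary 3.5 (Optimal rates).**

1. If $\Phi$ is sub-Gaussian, then for all $3\le k\le N$,
$$\mathcal E_\Phi(k,N)\asymp_\Phi\frac{\sqrt{k\log(2N/k)}}{N}.$$
2. For every $\Phi$, we have $\mathcal E_\Phi(k,N)\asymp_k R_\Phi(\lceil\log N\rceil)/N$. For $\Phi(t)=\exp(t^\alpha)-1$ with $\alpha\ge2$, this has order $(\log N)^{1-1/\alpha}/N$.
3. The bound $\mathcal E_\Phi(3,N)\lesssim_\Phi\sqrt{\log N}/N$ holds only if $\Phi$ is sub-Gaussian.

See Appendix A.4 for the proof.

**Remark 3.6 (The construction and its sources).** The three cyclic orderings of a ternary hierarchy come from Newman et al. (2012), and their analysis by a martingale follows Franks (2021). We add two ingredients. First, a parity labelling forces the martingale to have a nontrivial increment at every level. It then dominates a random walk under every convex function. Second, we use about $k/3$ different hierarchies, built by repeated random lifts. Their cells keep overlapping, so each tripling of the point set adds variance of order $k$.

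Repeated lifts are familiar from expander constructions (Bilu and Linial, 2006). We control each lift by the small-ball method (Koltchinskii and Mendelson, 2015).

## 4. Properties and Connections

**Connection with weighted compression.** Let $\mathcal E^{\mathrm{free}}_\Phi(k,N)$ be defined as in Definition 3.1, but with the minimum over all probability measures on $V$ having at most $N$ atoms. The logarithm and the dependence on the growth of $\Phi$ then disappear, while the factor $\sqrt k$ remains.

**Theorem 4.1 (Unequal weights).** For $3\le k\le N$ and every $\Phi$,
$$\mathcal E^{\mathrm{free}}_\Phi(k,N)\asymp\sqrt k\,R_\Phi(1)/N.$$

See Appendix A.5 for the proof.

**Connection with discrepancy.** Given $k$ linear orders on an $n$-point set $X$, let $X_{i,t}$ consist of the first $t$ points in order $i$. Define
$$\operatorname{disc}_p=\min_{\chi:X\to\{\pm1\}}\Big(\frac1{kn}\sum_{i=1}^k\sum_{t=1}^n|\chi(X_{i,t})|^p\Big)^{1/p}.$$

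**Theorem 4.2 ($k$ permutations).** Let $3\le k\le n$. Some $k$ orders have $\operatorname{disc}_1\gtrsim\sqrt{k\log(2n/k)}$. Any $k$ orders have $\operatorname{disc}_p\lesssim\sqrt{p\,k\log(2n/k)}$ for $1\le p<\infty$.

See Appendix A.6 for the proof. Since $\operatorname{disc}_p$ is nondecreasing in $p$, the lower bound holds for every $p\le\infty$. For fixed $k$, our rates parallel those for axis-parallel boxes in the plane, in $L^1$ (Halász, 1981) and in exponential Orlicz norms (Bilyk et al., 2009).

**Connection with tree-sliced transport.** The instance in Theorem 3.3 uses a measure $\omega$ other than the length measure, as the definition of GST allows. If each root comes with its own tree, the length measure suffices.

**Proposition 4.3 (Several trees).** Theorems 3.3, 3.4 and 4.1 remain true if an instance consists of $k$ rooted trees on a common node set, each with its length measure and of total length at most $1$. The lower bounds are attained by paths.

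See Appendix A.7 for the proof. For $\Phi_0$, the average over the trees is the tree-sliced Wasserstein distance (Le et al., 2019). Its optimal compression error is thus of order $\sqrt{k\log(2N/k)}/N$.

For fast-growing $\Phi$, the length measure on a single graph also suffices.

**Proposition 4.4 (Length measure on one graph).** Let $\Phi(t)=\exp(t^\alpha)-1$ with $\alpha\ge2$. Restrict Definition 3.1 to three roots, graphs of total length $1$, and the length measure. The error still has order $(\log N)^{1-1/\alpha}/N$.

See Appendix A.8 for the proof. This lower bound needs only the maximal prefix sum, so it can also be derived from Newman et al. (2012).

## 5. Examples

Table 1 collects the rates. Its first row contains the three functions tested by Le et al. (2024). One of them, $\exp(t^2)-1$, lies on the boundary given by Corollary 3.5.

**Table 1.** Order of the optimal worst-case error.

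| $\Phi(t)$ | Equal weights, $k\le2$ | Equal weights, $3\le k\le N$ | Unequal weights, $3\le k\le N$ |
|---|---|---|---|
| $t^p$ ($p\ge1$), $\ e^t-t-1$, $\ e^{t^2}-1$ | $1/N$ | $\sqrt{k\log(2N/k)}/N$ | $\sqrt k/N$ |
| $e^{t^\alpha}-1$ ($\alpha>2$) | $1/N$ | $(\log N)^{1-1/\alpha}/N$ for fixed $k$ | $\sqrt k/N$ |

At $k=N$, the rate in the first row becomes the Monte Carlo rate $N^{-1/2}$.

## 6. Conclusion

We found the optimal error of compressing a measure for GST. The answer is sharp in both $k$ and $N$ for sub-Gaussian $N$-functions, and sharp in $N$ for all $N$-functions.

Two cases remain open. When $\Phi$ is not sub-Gaussian and $k$ grows, our bounds can differ by a factor of up to $\sqrt k$. In particular, we do not determine the maximal discrepancy of $k$ permutations. Also, for the length measure on a single graph and functions such as $t^p$, Theorem 3.4 applies, but we do not know whether its logarithm is needed.

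## References

- Bansal, N. and Nikolov, A. Discrepancy theory: An algorithmic and geometric perspective. arXiv:2608.00140, 2026.
- Bilu, Y. and Linial, N. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 2006.
- Bilyk, D., Lacey, M., Parissis, I., and Vagharshakyan, A. Exponential squared integrability of the discrepancy function in two dimensions. *Mathematika*, 2009.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.
- Burkholder, D. L. Martingale transforms. *Ann. Math. Statist.*, 1966.
- Franks, C. A simplified disproof of Beck's three permutations conjecture and an application to root-mean-squared discrepancy. *Combin. Probab. Comput.*, 2021. arXiv:1811.01102.
- Halász, G. On Roth's method in the theory of irregularities of point distributions. In *Recent Progress in Analytic Number Theory*, vol. 2, 1981.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.
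- Knuth, D. E. Two-way rounding. *SIAM J. Discrete Math.*, 1995.
- Koltchinskii, V. and Mendelson, S. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.
- Larsen, K. G. Constructive discrepancy minimization with hereditary L2 guarantees. *STACS*, 2019.
- Le, T., Yamada, M., Fukumizu, K., and Cuturi, M. Tree-sliced variants of Wasserstein distances. *NeurIPS*, 2019.
- Le, T., Nguyen, T., Phung, D., and Nguyen, V. A. Sobolev transport: A scalable metric for probability measures with graph metrics. *AISTATS*, 2022.
- Le, T., Nguyen, T., and Fukumizu, K. Generalized Sobolev transport for probability measures on a graph. *ICML*, 2024. arXiv:2402.04516.
- Levy, A., Ramadas, H., and Rothvoss, T. Deterministic discrepancy minimization via the multiplicative weight update method. *IPCO*, 2017.
- Lovett, S. and Meka, R. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 2015.
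- Newman, A., Neiman, O., and Nikolov, A. Beck's three permutations conjecture: A counterexample and some consequences. *FOCS*, 2012.
- Reis, V. and Rothvoss, T. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.
- Rodin, V. A. and Semyonov, E. M. Rademacher series in symmetric spaces. *Anal. Math.*, 1975.
- Spencer, J., Srinivasan, A., and Tetali, P. The discrepancy of permutation families. Manuscript, 2001.
- Tran, B. T. and Nguyen, K. Sliced Orlicz-Wasserstein. arXiv:2609.32847, 2026.

## Appendix A. Detailed Proofs

### A.1. Proof for Proposition 3.2

We may take $k=2$ in the upper bound. Form disjoint copies of $T_{z_1}$, directed away from its root, and $T_{z_2}$, directed toward its root. Add an arc from the first copy of each node $v$ to its second copy. Add a return arc from the second root to the first.

Put flow $N\mu(\gamma_e^{z_i})$ on each tree arc, $N\mu(v)$ on the arc of $v$, and $N$ on the return arc. This is a circulation. By flow integrality, there is an integer circulation that rounds each value up or down. Let $N\nu(v)$ be its value on the arc of $v$. Then $\nu$ is a probability measure with $|h_{z_i}|\le1/N$ for both roots. Apply (1) and (2).

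For the lower bound, take one edge with $\omega_e=1$ and give one endpoint mass $1/(2N)$. Every admissible $\nu$ has $|h_z(e)|\ge1/(2N)$. ∎

### A.2. Proof for Theorem 3.3

A *cell sequence* is an ordered list of $M$ disjoint subsets of a finite set. For a function $u$ on that set, let $P^u(t)$ be the sum of $u$ over the first $t$ cells, with $P^u(0)=0$. Norms and expectations of $P^u$ refer to the uniform distribution on $\{1,\dots,M\}$.

**The tower.** Fix positive integers $m,r,d$. Let $A_0=\{1,\dots,r\}$ and $A_{\ell+1}=A_\ell\times\mathbb Z_3$. We call $(a,0),(a,1),(a,2)$ the children of $a$.

For each $j\le m$, choose shifts $g_j(a)\in\mathbb Z_3$ for all $a\in A_0\cup\dots\cup A_{d-1}$. Define cells, indexed by words $w$ over $\mathbb Z_3$, by
$$Q_j(\emptyset)=A_0,\qquad Q_j(wt)=\{(a,\,t+g_j(a)):a\in Q_j(w)\}\quad(t\in\mathbb Z_3).$$
For each $j$ and $\ell$, the cells with $|w|=\ell$ partition $A_\ell$ into sets of size $r$.

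For $\sigma\in\mathbb Z_3$, list the cells $Q_j(w)$ with $|w|=d$ lexicographically, with the alphabet ordered as $\sigma,\sigma+1,\sigma+2$. This gives $3m$ cell sequences, indexed by $(j,\sigma)$, each of length $M=3^d$.

**Lemma A.1 (Choice of shifts).** There is an absolute constant $C_0\ge1$ with the following property. If $r=1$ or $m\ge C_0r$, the shifts can be chosen so that, for every $\ell<d$, the following holds. Suppose $u:A_{\ell+1}\to\mathbb R$ satisfies $|u(a,0)-u(a,1)|\ge1$ for at least half of the elements $a\in A_\ell$. Then at least a fraction $1/72$ of the pairs $(j,w)$ with $|w|=\ell$ satisfy
$$|u(Q_j(w0))-u(Q_j(w1))|>\sqrt r/4. \tag{3}$$

*Proof.* If $r=1$, take all shifts to be zero. Otherwise, fix the shifts of earlier levels and choose those on $A_\ell$ independently and uniformly.

First fix $u$, and call $a$ *large* if $|u(a,0)-u(a,1)|\ge1$. For each $j$, at least a third of the cells $Q_j(w)$ contain at least $r/4$ large elements. Indeed, their fraction $f$ satisfies $f+(1-f)/4\ge1/2$. For such a cell, the difference in (3) is
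$$U=\sum_{a\in Q_j(w)}\eta_a,\qquad \eta_a=u(a,g_j(a))-u(a,g_j(a)+1).$$
The $\eta_a$ are independent, and each is uniform on three numbers with sum zero. Hence $\mathbb E\eta_a^4\le3(\mathbb E\eta_a^2)^2$, and $\mathbb E\eta_a^2\ge1/2$ when $a$ is large. It follows that $\mathbb EU^2\ge r/8$ and $\mathbb EU^4\le3(\mathbb EU^2)^2$. The Paley–Zygmund inequality gives $\Pr(U^2>\frac12\mathbb EU^2)\ge1/12$. So the expected fraction of pairs satisfying (3) is at least $1/36$.

We now make this uniform in $u$. There are $J=m3^\ell$ pairs, and they depend on disjoint sets of shifts. For fixed shifts, the events (3) are determined by the positivity of $2J$ affine functions of $u\in\mathbb R^D$, where $D=3r3^\ell$. Put $x=J/D=m/(3r)$. By Fact B.2, the expected supremum over $u$ of the shortfall below the expected fraction is at most $2\sqrt{2\log(2ex)/x}$. This is at most $1/72$ if $C_0$ is large enough. Hence one choice of shifts works for all $u$. ∎

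**Lemma A.2 (Prefix sums).** Suppose $r=1$ or $m\ge C_0r$. There is a set $X_0$ with $3m$ cell sequences, each partitioning $X_0$ into $3^d$ cells of size between $r$ and $2r$, with the following property. Every $\chi:X_0\to2\mathbb Z+1$ satisfies
$$\frac1{3m}\sum_{j,\sigma}\mathbb E|P^\chi_{j,\sigma}|\ge c_0\sqrt{rd}, \tag{4}$$
where $c_0>0$ is absolute. If $r=1$, then also, for every $\Phi$,
$$\frac1{3m}\sum_{j,\sigma}\|P^\chi_{j,\sigma}\|_\Phi\ge R_\Phi(d)/18. \tag{5}$$

*Proof.* **Parities.** Use the tower from Lemma A.1. Assign labels modulo $2$ by setting $\pi=1$ on $A_0$ and
$$\pi(a,0)=1,\qquad\pi(a,1)=0,\qquad\pi(a,2)=\pi(a)+1.$$
The labels of the children add up to the label of the parent.

Form $X_0$ by replacing each $a\in A_d$ with one point if $\pi(a)=1$ and with two points otherwise. Identify every element and every cell of the tower with the set of points descending from it. Then $Q_j(w)$ is the disjoint union of its three subcells $Q_j(wt)$. Since $\chi$ is odd-valued, $\chi(a)\equiv\pi(a)\pmod 2$ at every level. Thus $\chi(a,0)-\chi(a,1)$ is always odd, and Lemma A.1 applies to $\chi$ at every level.

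**A martingale.** Let $B_{j,\sigma}(w)$ be the sum of $\chi$ over the cells of length $|w|$ that precede $w$ in order $\sigma$, plus $\frac12\chi(Q_j(w))$. Put $Y_j(w)=\sum_\sigma B_{j,\sigma}(w)$.

Write $\chi_t=\chi(Q_j(wt))$. The letter $t-1$ precedes $t$ in two of the three orders, and $t+1$ precedes $t$ in one. Therefore
$$Y_j(wt)-Y_j(w)=2\chi_{t-1}+\chi_{t+1}-\tfrac32(\chi_{t-1}+\chi_{t+1})=\tfrac12(\chi_{t-1}-\chi_{t+1}). \tag{6}$$
These three increments sum to zero. So $Y_j$ is a martingale along a uniformly random word. The increment for $t=2$ equals $\frac12(\chi_1-\chi_0)$.

If $|w|=d$ and $w$ has rank $s$ in order $\sigma$, then $B_{j,\sigma}(w)=\frac12\big(P^\chi_{j,\sigma}(s-1)+P^\chi_{j,\sigma}(s)\big)$. On uniform words of length $d$ we obtain, for every $\Phi$ including $\Phi_0$,
$$\|Y_j\|_\Phi\le\sum_\sigma\|P^\chi_{j,\sigma}\|_\Phi. \tag{7}$$

**Proof of (4).** We use a stopping argument in the spirit of Burkholder (1966). Choose $j$ and $w_1,\dots,w_d$ uniformly and independently. Let $\mathcal F_\ell$ be generated by $j,w_1,\dots,w_\ell$, and put $Z_\ell=Y_j(w_1\cdots w_\ell)$.

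Given $\mathcal F_{\ell-1}$, let $\rho_\ell$ be the largest of the three possible increments minus the smallest. By (3) and (6), $\Pr(\rho_\ell>\sqrt r/8)\ge1/72$.

Sort the three letters by their increments, breaking ties by a fixed rule. Let $\xi_\ell$ be $1$, $0$ or $-1$ according as $w_\ell$ is the top, middle or bottom letter. Then
$$\mathbb E[\xi_\ell\mid\mathcal F_{\ell-1}]=0,\qquad \mathbb E[\xi_\ell(Z_\ell-Z_{\ell-1})\mid\mathcal F_{\ell-1}]=\rho_\ell/3.$$
Let $W_\ell=\xi_1+\dots+\xi_\ell$ and $H=\lceil12\sqrt d\rceil$. Let $\tau$ be the first time that $|W_\ell|=H$, with $\tau=\infty$ if there is none. Kolmogorov's inequality gives $\Pr(\tau\le d)\le d/H^2\le1/144$. By orthogonality of martingale increments,
$$H\,\mathbb E|Z_d|\ge\mathbb E[W_{\tau\wedge d}Z_d]=\frac13\sum_{\ell=1}^d\mathbb E[\mathbf 1_{\tau\ge\ell}\,\rho_\ell]\ge\frac{d\sqrt r}{24}\Big(\frac1{72}-\frac1{144}\Big).$$
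Together with (7), this proves (4).

**Proof of (5).** Now $r=1$ and all shifts are zero. Fix $j$. At every word, $\chi_1-\chi_0$ is odd, so one increment in (6) has absolute value at least $1/2$. The largest increment is then at least $1/4$, and the smallest is at most $-1/4$. Thus the three increments majorize $(\frac14,0,-\frac14)$.

Let $f$ be even and convex, and let $\xi'_1,\dots,\xi'_d$ be independent and uniform on $\{-1,0,1\}$. The functions
$$f_\ell(s)=\mathbb Ef\big(s+\tfrac14(\xi'_{\ell+1}+\dots+\xi'_d)\big)$$
are even and convex. Karamata's inequality gives $\mathbb E[f_\ell(Z_\ell)\mid\mathcal F_{\ell-1}]\ge f_{\ell-1}(Z_{\ell-1})$. Hence
$$\mathbb Ef(Z_d)\ge f_0(Z_0)\ge f_0(0)\ge\mathbb Ef(S_d/6).$$
For the last step, write each $\xi'_\ell$ as a uniform sign times an independent Bernoulli variable of mean $2/3$, and apply Jensen's inequality.

Taking $f(s)=\Phi(|s|/\lambda)$ gives $\|Y_j\|_\Phi\ge R_\Phi(d)/6$. Now (7) gives (5). ∎

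**Lemma A.3 (From sequences to roots).** Take $k\ge2$ cell sequences of length $M$ in a finite set $X$. There are a graph with $V\supset X$, roots $z_1,\dots,z_k$, and a measure $\omega$ with $\omega(T_{z_i})=1$, such that
$$\sum_i\mathcal{GS}^{z_i}_\Phi(\mu,\nu)\ge\frac14\sum_i\|P_i^{\nu-\mu}\|_\Phi$$
for every $\Phi$ and all probability measures $\mu$ on $X$ and $\nu$ on $V$.

*Proof.* For each $i$, add new nodes $s_{i,1},\dots,s_{i,M+2}$ and set $z_i=s_{i,M+2}$. There are three kinds of edges.

- *Spine edges* $e_{i,t}=\{s_{i,t},s_{i,t+1}\}$, for $t\le M+1$, have length $1/(M+1)$.
- *Pendant edges* have length $2$. They join $s_{i,t}$ to the points of the $t$-th cell of sequence $i$, and $s_{i,M+1}$ to the points of $X$ in none of its cells.
- *Direct edges* have length $3$. They join $z_i$ to every node of every other spine, with a single edge between any two roots.

From $z_i$, each node of spine $i$ is reached along the spine within distance $1$, while leaving the spine costs at least $2$. Each point of $X$ is reached through spine $i$ within distance $3$. Any other simple path to it uses a direct edge and a pendant edge, or three pendant edges, and is longer. Each node of another spine is reached by a direct edge of length $3$, and every other path to it is longer. So $z_i$ is a root, and the only spine edges in $T_{z_i}$ are those of spine $i$.

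Put $\omega(e_{i,t})=1/(2M)$ for $t\le M$ and $\omega(e_{i,M+1})=1/2$. Let $\omega$ vanish on all other edges.

Let $\beta=\nu(V\setminus X)$, $\beta_i=\nu(\{s_{i,1},\dots,s_{i,M+1}\})$ and $G_i=\mathcal{GS}^{z_i}_\Phi(\mu,\nu)$. Then
$$|P_i^{\nu-\mu}(t)|\le|h_{z_i}(e_{i,t})|+\beta_i\quad(t\le M),\qquad|h_{z_i}(e_{i,M+1})|=\beta-\beta_i.$$
By convexity, doubling the underlying measure at most doubles a Luxemburg norm. So (2) yields
$$\|P_i^{\nu-\mu}\|_\Phi\le2G_i+\beta_iR_\Phi(1),\qquad(\beta-\beta_i)R_\Phi(1)\le2G_i.$$
Sum over $i$ and use $\sum_i\beta_i\le\beta\le\sum_i(\beta-\beta_i)$. ∎

**Completion of the proof.** Put $m=\lfloor k/3\rfloor$. Let $r$ be either $1$ or $\max\{1,\lfloor m/C_0\rfloor\}$, and put $d=\lfloor\log_3(N/r)\rfloor$. Since $r\le k/3\le N/3$, we have $d\ge1$ and $d\gtrsim L$.

Lemma A.2 gives a set $X_0$ with at most $2N$ points. Enlarge it to a set $X$ of exactly $2N$ points, and let $\mu$ be uniform on $X$. Repeat at most two sequences to obtain $k$ of them, noting that $3m\ge3k/5$. Then apply Lemma A.3.

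For every admissible $\nu$, the function $\chi=2N(\nu-\mu)$ takes odd integer values on $X_0$. With $r=1$, inequality (5) bounds the average GST below by a constant times $R_\Phi(L)/N$. With the other choice, $r\gtrsim k$, and (4) and (1) give a constant times $\sqrt{kL}\,R_\Phi(1)/N$. Choose the instance with the larger bound. ∎

### A.3. Proof for Theorem 3.4

The first lemma is the partial coloring step of Spencer et al. (2001), with weights and extra equations added.

**Lemma A.4 (One round).** Let $X$ have $n\ge32$ points and $k$ linear orders. Take $a\in[0,1]^X$, $y\in[-1,1]^X$, and at most $n/32$ homogeneous linear equations. There is $y'\in[-1,1]^X$ with at least $n/2$ coordinates in $\{\pm1\}$, such that $y'-y$ solves the equations and every prefix $I$ of every order satisfies
$$\Big|\sum_{v\in I}a_v(y'_v-y_v)\Big|\lesssim k^{1/4}\min\{n,k\}^{1/4}.$$

*Proof.* Let $b$ be the power of two in $[64k,128k)$. For $0\le s\le\log_2b$, cut each order into consecutive blocks of $b2^{-s}$ points, discarding an incomplete last block. There are at most $2^sn/64$ blocks of level $s$ in total.

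Apply Fact B.1 to the restrictions of $a$ to these blocks, with thresholds $\lambda_s=4\sqrt{s\log4}$. Give the extra equations threshold $0$. The hypothesis holds because
$$\frac n{32}+\frac n{64}\sum_{s\ge0}2^s4^{-s}\le\frac n{16}.$$
A prefix is a disjoint union of blocks of level $0$ and at most one block of each further level. Blocks of level $0$ contribute nothing. The others contribute at most
$$\sum_{s\ge1:\ b2^{-s}\le n}\lambda_s\sqrt{b2^{-s}}\le\min\{n,b\}^{1/4}\,b^{1/4}\sum_{s\ge1}\lambda_s2^{-s/4},$$
and the last series converges. ∎

The next lemma uses the reweighting scheme of Reis and Rothvoss (2020).

**Lemma A.5 (Reducing the support).** Let $N\ge64$, and let $\mu$ be a probability measure on a finite set with $k$ orders. There is a probability measure $\mu'$ on at most $N$ points of its support such that $|\mu(I)-\mu'(I)|\lesssim\sqrt k/N$ for every interval $I$ of every order.

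*Proof.* Suppose the current measure, with masses $x_v$, has $n>N$ atoms. Its $\lceil n/2\rceil$ lightest atoms each have mass at most $2/n$. Apply Lemma A.4 to them with $a_v=nx_v/2$, $y=0$ and the equation $\sum_va_vy'_v=0$.

After replacing $y'$ by $-y'$ if necessary, at least $n/8$ coordinates equal $-1$. Replace these light masses $x_v$ by $x_v(1+y'_v)$. The result is a probability measure with at most $7n/8$ atoms, and each interval changes by $O(\sqrt k/n)$.

Repeat until at most $N$ atoms remain. The errors are bounded by a geometric series with sum $O(\sqrt k/N)$. ∎

In the next proof, each step is chosen orthogonal to a discrete gradient of a potential. Levy et al. (2017) use a similar device.

**Lemma A.6 (Rounding).** Let a finite set carry $k$ orders. For each order $i$, let $\mathcal I_i$ be a family of intervals with nonnegative weights $\omega_I$ of total at most $1$. Let $x$ be a real vector with at most $n$ noninteger coordinates, where $n\ge k$, and put $T=\lceil\log_2(2n/k)\rceil$. Each coordinate can be rounded up or down so that the resulting vector $\tilde x$ satisfies
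$$\big\|\big(\tilde x(I)-x(I)\big)_{I\in\mathcal I_i}\big\|_\Phi\lesssim\sqrt k\,R_\Phi(T)\qquad\text{for all }i.$$
If the sum of $x$ is an integer, it can be preserved.

*Proof.* Let $n'$ be the current number of noninteger coordinates. While $n'\ge64$, apply Lemma A.4 to them with $a=1$ and $y_v=2(x_v-\lfloor x_v\rfloor)-1$, and add $\Delta=(y'-y)/2$ to $x$. Always impose $\sum_v\Delta_v=0$. Each round at least halves $n'$. It changes each interval by at most $B=C\sqrt k$, where $C$ is absolute.

*Rounds with $n'\ge64k$.* There are at most $T$ of these, and each allows $k$ further equations. Put
$$F(s)=\Phi\Big(\frac{|s|}{B\,R_\Phi(T)}\Big),\qquad F_t(s)=\mathbb EF(s+BS_{T-t})\quad(0\le t\le T).$$
Each $F_t$ is convex, $F\le F_t$, and $F_0(0)\le1$. Also $F_t(s)$ is the average of $F_{t+1}(s+B)$ and $F_{t+1}(s-B)$. For $|\delta|\le B$, convexity therefore gives
$$F_{t+1}(s+\delta)\le F_t(s)+\delta\,\phi_t(s),\qquad\phi_t(s)=\frac{F_{t+1}(s+B)-F_{t+1}(s-B)}{2B}.$$
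Let $D_t(I)$ be the total change on $I$ after $t$ rounds. In round $t+1$, impose
$$\sum_{I\in\mathcal I_i}\omega_I\,\phi_t(D_t(I))\,\Delta(I)=0\qquad(i=1,\dots,k).$$
Then $\sum_{I\in\mathcal I_i}\omega_IF_t(D_t(I))$ does not increase with $t$, so it stays at most $1$. Since $F\le F_t$, the total change during these rounds has norm at most $B\,R_\Phi(T)$ on each family.

*Rounds with $64\le n'<64k$.* Each changes an interval by $O((kn')^{1/4})$. These bounds sum to $O(\sqrt k)$.

*The last coordinates.* Fewer than $64$ remain. Round them in any way that preserves the sum if it is an integer. This changes each interval by at most $64$.

By (1), the last two stages contribute $O(\sqrt k\,R_\Phi(1))$ to the norm. ∎

**Completion of the proof.** If $N<64$, the trivial bound $\mathcal{GS}^z_\Phi\le2R_\Phi(1)$ suffices. Otherwise, order $V$ by a depth-first traversal of each $T_{z_i}$. Let $\mathcal I_i$ consist of the sets $\gamma_e^{z_i}$, with weights $\omega_e$.

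Apply Lemma A.5 to $\mu$, and then Lemma A.6 to $x=N\mu'$ with $n=N$. The vector $\tilde x$ is nonnegative and integral, has sum $N$, and vanishes outside the support of $\mu$. By (1) and (2), $\nu=\tilde x/N$ satisfies the theorem. ∎

### A.4. Proof for Corollary 3.5

We need classical estimates for $R_\Phi$ (see Rodin and Semyonov, 1975), which we verify directly. The even moments of $S_L/\sqrt L$ are at most those of a standard Gaussian. Hence
$$\mathbb E\exp\big(S_L^2/(4L)\big)\le\sqrt2. \tag{8}$$
The event $S_L=L$ gives
$$R_\Phi(L)\ge L/\Phi^{-1}(2^L). \tag{9}$$

1. If $\Phi(t)\le K\exp(Kt^2)$, then (8) gives $\mathbb E\Phi\big(|S_L|/(2\sqrt{KL})\big)\le\sqrt2K$. By convexity, $R_\Phi(L)\lesssim_K\sqrt L$. Theorems 3.3 and 3.4 now match.

2. For fixed $k$ the two theorems match directly. Let $\Phi(t)=\exp(t^\alpha)-1$ with $\alpha\ge2$. From $|S_L|^\alpha\le L^{\alpha-2}S_L^2$ and (8), we get $R_\Phi(L)\le(4L^{\alpha-1})^{1/\alpha}$. Inequality (9) gives a lower bound of the same order.

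3. Take $N=3\cdot2^{L-1}$. The assumed rate and Theorem 3.3 give $R_\Phi(L)\le K\sqrt L$ for some $K$ and all $L\ge1$. By (9), $\Phi(\sqrt L/K)\le2^L$. Choosing $L=\lceil K^2t^2\rceil$ gives $\Phi(t)\le2\exp(K^2t^2)$ for $t>0$. ∎

### A.5. Proof for Theorem 4.1

The upper bound is trivial for $N<64$. Otherwise it follows from Lemma A.5, (1) and (2).

For the lower bound, take $m=\lfloor k/3\rfloor$ and $r=\max\{1,\lfloor m/C_0\rfloor\}$. Choose $d$ so that $2N\le|A_{d-1}|<6N$, and use the tower from Lemma A.1 with $X=A_d$. Repeat at most two sequences and build the graph of Lemma A.3. Let $\mu$ be uniform on $A_{d-1}\times\{0\}$.

Suppose $\nu$ has at most $N$ atoms, and put $u=|A_{d-1}|(\nu-\mu)$ on $X$. At least half of the elements $a\in A_{d-1}$ have no child in the support of $\nu$. For these, $u(a,0)-u(a,1)=-1$.

By Lemma A.1, the average of $|u(Q_j(w))|$ over all $j$ and all words of length $d$ is $\gtrsim\sqrt r$. In each sequence, a cell sum is the difference of two consecutive prefix sums. So the average of $\mathbb E|P^u_{j,\sigma}|$ is also $\gtrsim\sqrt r\gtrsim\sqrt k$. Divide by $|A_{d-1}|<6N$, and apply (1) and Lemma A.3. ∎

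### A.6. Proof for Theorem 4.2

**Upper bound.** Apply Lemma A.6 with $x\equiv1/2$, $\Phi(t)=t^p$ and weight $1/n$ on each prefix. Put $\chi=2(\tilde x-x)$. Khintchine's inequality gives $R_\Phi(T)\le\sqrt{pT}$.

**Lower bound.** Lemma A.2 controls only prefixes that end at a cell boundary. We choose the order inside the cells so that the bound extends to all prefixes.

Let $K\ge C_0$ be a large absolute constant, fixed below. If $n<3K$, the claim holds because prefixes of odd length give $\operatorname{disc}_1\ge1/2$. Otherwise, put $m=\lfloor k/3\rfloor$ and $r=\max\{1,\lfloor m/K\rfloor\}$. Let $d$ be the largest integer with $2r3^d\le n$. Since $r\le n/(3K)$, we have $3^d>K/2$. Fix $K$ so large that this forces $c_0\sqrt d\ge48$.

Take $X_0$ from Lemma A.2. There are $J=3m3^d\ge|X_0|$ pairs consisting of a sequence and one of its cells. For each pair, order the points of the cell uniformly at random, independently of the other pairs.

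Fix $\chi:X_0\to\{\pm1\}$. For a pair whose cell $Q$ has $s\in[r,2r]$ points, put
$$\zeta=\frac1{s\sqrt r}\sum_{t=1}^s\Big|\chi(\text{first $t$ points of }Q)-\frac ts\chi(Q)\Big|.$$
Fact B.3 with $\theta=\pm1/\sqrt r$ and convexity give $\mathbb Ee^\zeta\le2e$. Hence the sum of $\zeta$ over the $J$ pairs exceeds $3J$ with probability at most $(2/e^2)^J$. There are at most $2^J$ sign vectors, and $4<e^2$. So we can fix the orders so that $\sum\zeta\le3J$ for every $\chi$.

Append the remaining $n-|X_0|$ points to each order, and repeat at most two orders to obtain $k$.

Every affine function $f$ satisfies
$$f(s)=\sum_{t=1}^s\frac{6t-2s-2}{s(s+1)}f(t),\qquad\text{and hence}\qquad\sum_{t=1}^s|f(t)|\ge\frac s4|f(s)|.$$
Apply this to the linear interpolation of the prefix sums at the two ends of a cell. If $P$ is the prefix sum at its right end, the absolute prefix sums ending in the cell total at least $r|P|/4-2r^{3/2}\zeta$. Sum over the $J$ pairs and use (4):
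$$\sum_{i,t}|\chi(X_{i,t})|\ge Jr^{3/2}\Big(\frac{c_0\sqrt d}4-6\Big)\ge\frac{c_0}8Jr\sqrt{rd}.$$
Finally, $Jr\gtrsim kn$, $r\gtrsim k$ and $d\gtrsim\log(2n/k)$. ∎

### A.7. Proof for Proposition 4.3

The upper bounds use only a depth-first order and the edge weights of each tree, so their proofs are unchanged.

For the lower bounds, we replace Lemma A.3. Let path $i$ visit the cells of sequence $i$ in order, followed by the remaining points of $X$. Give every edge length $1/(2|X|)$, and add $1/(2M)$ to the edge following each cell. The total length is at most $1$.

On the edge following cell $t$, we have $|h|=|P_i^{\nu-\mu}(t)|$. If no edge follows the last cell, then $P_i^{\nu-\mu}(M)=0$. By (2), the GST on path $i$ is at least $\frac12\|P_i^{\nu-\mu}\|_\Phi$, which implies the inequality of Lemma A.3. ∎

### A.8. Proof for Proposition 4.4

The upper bound follows from Corollary 3.5.

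For the lower bound, take the instance with $k=3$ and $r=1$ from Appendix A.2. It does not depend on $\Phi$. Fix an admissible $\nu$, apply the bound for this instance with the function $t^p$, and let $p\to\infty$. Since $\|S_L\|_{L^p}\to L$, some spine edge $e$ has $|h_{z_i}(e)|\gtrsim(\log N)/N$ for its own root $z_i$.

The graph has total length $O(N)$, and $M\le N$. Rescale it to total length $1$. This preserves all shortest paths and leaves $e$ with length at least $1/(CN^2)$. For the length measure, (2) then gives
$$\mathcal{GS}^{z_i}_\Phi(\mu,\nu)\ge\frac{|h_{z_i}(e)|}{\Phi^{-1}(CN^2)}\gtrsim\frac{(\log N)^{1-1/\alpha}}N.\qquad∎$$

## Appendix B. Review of the Tools Used

**Fact B.1 (Partial coloring; Lovett and Meka, 2015).** Let $v_1,\dots,v_q\in\mathbb R^n$ and $y\in[-1,1]^n$. Suppose $\lambda_1,\dots,\lambda_q\ge0$ satisfy $\sum_s\exp(-\lambda_s^2/16)\le n/16$. Then some $y'\in[-1,1]^n$ has at least $n/2$ coordinates in $\{\pm1\}$ and satisfies $|\langle y'-y,v_s\rangle|\le\lambda_s\|v_s\|_2$ for all $s$.

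The published statement gives coordinates within an arbitrarily small distance of $\pm1$. The form above follows by compactness.

**Fact B.2 (Uniform deviations).** Let $Z_1,\dots,Z_J$ be independent random variables with finitely many values. Let $I_s(u)\in\{0,1\}$ be a function of $Z_s$ and a parameter $u$. Suppose that, for every outcome, the vector $(I_s(u))_s$ takes at most $H$ values as $u$ varies. Then
$$\mathbb E\sup_u\frac1J\sum_{s=1}^J\big(\mathbb EI_s(u)-I_s(u)\big)\le2\sqrt{\frac{2\log H}J}.$$
This is symmetrization followed by the maximal inequality for finitely many sub-Gaussian variables (Boucheron et al., 2013). We use it with the Sauer–Shelah bound: $q\ge D$ affine functions on $\mathbb R^D$ have at most $(eq/D)^D$ patterns of positivity.

**Fact B.3 (Sampling without replacement; Hoeffding, 1963).** If $W$ is the sum of $t$ numbers drawn uniformly without replacement from a finite list in $[-1,1]$, then $\mathbb E\exp(\theta(W-\mathbb EW))\le\exp(\theta^2t/2)$ for all real $\theta$.
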